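# Sharp Limits on Using Black-Box Embeddings to Correct for Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of an average treatment effect from black-box predictions built on a network embedding. Veitch, Wang and Blei require the ideal embedding to preserve either the propensity score or the outcome regression. They measure prediction error against the regressions on that embedding, and state that root-$n$ inference holds when the product of the two errors is $o(n^{-1/2})$. We show by a network example that no estimator has this guarantee under their assumptions. For bounded outcomes with overlap, we then determine the minimax risk up to constants. If both errors are at most $\varepsilon$ and the ideal embedding takes at most $k\ge2$ values, the risk is $n^{-1/2}+\min\{\varepsilon,\sqrt k\,\varepsilon^{3/2}\}$. The usual accuracy requirement $n^{-1/4}$ thus becomes $n^{-1/3}$ for fixed $k$, and $n^{-1/2}$ for unrestricted $k$. Knowing that one of the two predictors is exact, but not which, does not improve the rate. We also characterize the risk for every given distribution of the predictions.

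## 1 Introduction

We ask how well a treatment effect can be estimated when the confounders are hidden, and all we know is that a black box predicts accurately from an embedding.

The question comes from Veitch, Wang and Blei [VWB19]. They point out that a network embedding need not recover the hidden attributes of the units. It identifies the effect as soon as it determines the propensity score or the outcome regression. We call such an embedding *sufficient*. Their Theorem 5.1 combines this observation with the product rule of double machine learning. It states that the augmented inverse probability of treatment weighted (A-IPTW) estimator is root-$n$ normal when the two prediction errors have product $o(n^{-1/2})$.

These two ideas conflict, because the errors of the black box may depend on what the ideal embedding discards.

**Example.** A drug is prescribed according to age, while recovery depends on age and fitness. Neither attribute is recorded, but we observe a friendship network. Age alone is a sufficient embedding. Suppose that fit people have slightly younger friends, so the learned embedding makes them look younger by $\varepsilon$. Among people with the same learned embedding, the fit and the unfit then differ by order $\varepsilon$ in treatment probability and by order one in outcome. The bias has order $\varepsilon$, whereas the product rule predicts $\varepsilon^2$. ∎

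One might hope that a better estimator removes this bias. We determine how much of it can be removed.

Our approach is to vary the weights that A-IPTW places on the residuals. The weights must stay near their usual values in order to cancel prediction error. They must also vary slowly with the predictions, or they pick up the discarded attributes. Balancing these demands is a convex problem. Its dual yields two models with the same observable distribution and different effects, so the best balance is optimal among all estimators.

For bounded outcomes with overlap, and both errors at most $\varepsilon$, we obtain the following thresholds.

| Restriction on the ideal embedding | The minimax risk is $O(n^{-1/2})$ if and only if |
|---|---|
| It changes each regression by $O(\varepsilon)$ | $\varepsilon=O(n^{-1/4})$ |
| It takes at most $k$ values, $2\le k\le\sqrt n$ | $\varepsilon=O((kn)^{-1/3})$ |
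| None beyond sufficiency | $\varepsilon=O(n^{-1/2})$ |

In this setting, the paper provides:

- a family of networks that meets the assumptions of [VWB19], on which no estimator is always root-$n$ consistent (Theorem 1);
- matching upper and lower bounds, both in closed form and for each distribution of the predictions (Theorems 2 and 3);
- a proof that no estimator is doubly robust under sufficiency alone (Theorem 4);
- an explicit estimator that restores the limit law of [VWB19] when $k=o(\sqrt n)$ is known and the errors are $o((kn)^{-1/3})$ (Theorem 5).

## 2 Related Work

**Sufficient embeddings.** Identification through a propensity score is due to Rosenbaum and Rubin [RR83], and the outcome version to Hansen [Han08]. Our model is taken from Assumption 2 of [VWB19]. Gui and Veitch [GV23] state an $n^{-1/4}$ guarantee for a related procedure for text. Their estimand and assumptions differ, and we do not analyze them.

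**Black-box optimality.** The product rule for A-IPTW [RRZ94] is central to double machine learning [CCD+18]. Balakrishnan, Kennedy and Wasserman [BKW23] introduced minimax problems in which only the accuracy of the predictors is specified. Jin and Syrgkanis [JS24] proved that the product rate is optimal for treatment effects in that framework. Later work adds smoothness [BKDB24] or separates approximation error from stochastic error [GYCF26, HS26]. These papers measure error against the regressions on all the confounders. Theorem 2 recovers the product rate when the embedding discards little, and gives the rate for every amount of discarded information.

**Learned representations.** It is known that estimating a regressor can have a first-order effect [HR13]. Inference after learning a representation is studied in [BCL20, LCLL23, CH24, ACC+26]. These works control the error due to the representation through further conditions, change the target, or use sensitivity analysis. In particular, [ACC+26] bounds the drift of the target by the representation error times the discarded information, which parallels the term $\tau\varepsilon_+$ below. To our knowledge, the lower bounds over all estimators, the exponent $3/2$ and the estimator attaining it are new.

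**Duality.** Matching linear estimators to two-point lower bounds by convex duality is an established method [Don94, PW19]. Hirshberg and Wager [HW21] optimize residual weights in an augmented estimator. We apply these ideas with a penalty defined by couplings of the predictions. Hiding a variable among many covariate cells, as in Step 8 of the appendix, follows Robins and Ritov [RR97].

## 3 Setup

The units $(Z_i,T_i,Y_i)$, $i\le n$, are i.i.d. from $P$. The attribute $Z$ is hidden, $T\in\{0,1\}$, and $Y\in[0,1]$. Write $g(z)=P(T=1\mid Z=z)$ and $Q(t,z)=\mathbb E[Y\mid T=t,Z=z]$. The target is
$$\psi=\mathbb E[Q(1,Z)-Q(0,Z)].$$
We fix $\kappa\in(0,1/4]$ and assume $\kappa/2\le g\le1-\kappa/2$. We observe a network $G$, possibly with node attributes. It is independent of the labels $(T_i,Y_i)_{i\le n}$ given $(Z_i)_{i\le n}$.

An embedding $\lambda$ is *sufficient* if $\lambda(Z)$ determines $(Q(0,Z),Q(1,Z))$ or determines $g(Z)$. The full and reduced nuisance parameters are
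$$\eta^*=\big(g(Z),Q(0,Z),Q(1,Z)\big),$$
$$\eta=\big(P(T=1\mid\lambda(Z)),\ \mathbb E[Y\mid T=0,\lambda(Z)],\ \mathbb E[Y\mid T=1,\lambda(Z)]\big).$$
The entries of $\eta$ are how we read $g(\lambda(Z))$ and $Q(t,\lambda(Z))$ in [VWB19]. Either kind of sufficiency gives $\eta=\mathbb E[\eta^*\mid\lambda(Z)]$. We index vectors as $x=(x_g,x_0,x_1)$ and put $x_Q=(x_0,x_1)$. Thus $\psi=\mathbb E[\eta_1-\eta_0]$.

The units are divided into a fixed number $K\ge2$ of folds $I_j$ of nearly equal size. For $i\in I_j$, the black box uses $G$ and the labels outside $I_j$ to compute a prediction
$$X_i\in\mathcal X=[\kappa,1-\kappa]^3$$
of $\eta_i$, the value of $\eta$ for unit $i$. The margin $\kappa$ leaves room to perturb a model around any prediction. An estimator may use $G$, all the predictions and all the labels.

Let $(X,\eta)$ denote $(X_i,\eta_i)$ at a uniformly random index. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm. The class $\mathcal M(\varepsilon_g,\varepsilon_Q,\tau)$ contains all models as above that have a sufficient $\lambda$ with
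$$\|X_g-\eta_g\|\le\varepsilon_g,\qquad \|X_Q-\eta_Q\|\le\varepsilon_Q,\qquad |\eta^*-\eta|_\infty\le\tau\ \text{ a.s.}$$
The parameter $\tau$ limits what the embedding discards. The value $\tau=1$ imposes no limit, as in [VWB19].

We study two subclasses. In $\mathcal M_k$, the embedding $\lambda$ takes at most $k$ values, with $k=\infty$ meaning no restriction. These values are unknown, and the predictions may still be continuous. In $\mathcal M_\pi$, the prediction $X$ has a given law $\pi$. The minimax risk of a class is
$$R_n(\mathcal M)=\inf_{\hat\psi}\sup_{\mathcal M}\mathbb E|\hat\psi-\psi|.$$
Put $\varepsilon_+=\max(\varepsilon_g,\varepsilon_Q)$ and $\varepsilon_-=\min(\varepsilon_g,\varepsilon_Q)$. Constants in $\lesssim$ and $\asymp$ depend only on $\kappa$ and $K$.

## 4 Estimation

Let $B=(T,(1-T)Y,TY)$, and define
$$F(x)=x_1-x_0,\qquad b(x)=\big(x_g,\ (1-x_g)x_0,\ x_gx_1\big),\qquad v(x)=(1,-x_0,x_1),$$
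$$a(x)=\Big(-\frac{x_1}{x_g}-\frac{x_0}{1-x_g},\ -\frac1{1-x_g},\ \frac1{x_g}\Big).$$
Then $\mathbb E[B\mid Z]=b(\eta^*)$ and $\mathbb E[B\mid\lambda(Z)]=b(\eta)$. Also $v=\partial b/\partial x_g$ and $v\cdot a=0$. For weights $\phi_i\in\mathbb R^3$, consider
$$\hat\psi=\frac1n\sum_i\Big\{F(X_i)+\phi_i\cdot\big(B_i-b(X_i)\big)\Big\}.\tag{4.1}$$

**Example.** The weights $\phi_i=0$ give the outcome-only estimator. The weights $(0,a_Q(X_i))$ give inverse probability weighting. The weights $a(X_i)$ give A-IPTW. ∎

**Optimal weights.** Fix a law $\pi$ on $\mathcal X$. Call a random pair $(A,A')$ *admissible* if both members have law $\pi$ and
$$\|A_g'-A_g\|\le\varepsilon_g,\qquad\|A'_Q-A_Q\|\le\varepsilon_Q.$$
On $L^2(\pi;\mathbb R^3)$ define the seminorms
$$N(u)=\varepsilon_g\|v\cdot u\|_\pi+\varepsilon_Q\|u_Q\|_\pi,\qquad \operatorname{Osc}(\phi)=\sup_{\text{admissible}}\mathbb E|\phi(A')-\phi(A)|,$$
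and set
$$J(\phi)=N(\phi-a)+\tau\operatorname{Osc}(\phi),\qquad \Lambda(\pi)=\inf_\phi J(\phi).\tag{4.2}$$
The first term is the cost of departing from the A-IPTW weights. The second is the cost of letting the weights respond to prediction error.

**Flattened weights.** For finite $k$ there is an explicit choice that does not require $\pi$. Choose $\delta_g>0$ and $\delta_0=\delta_1=\delta_Q>0$. For each fold $I_j$ and coordinate $\alpha\in\{g,0,1\}$, find a set $\mathcal C$ of at most $k$ real numbers minimizing $\sum_{i\in I_j}\operatorname{dist}(X_{i\alpha},\mathcal C)^2$. This is one-dimensional $k$-means. Define
$$f_\alpha(y)=\frac12+\int_{1/2}^y\min\Big\{1,\frac{\operatorname{dist}(t,\mathcal C)}{\delta_\alpha}\Big\}\,dt.\tag{4.3}$$
This map has slope zero at the centers and slope one away from them. Let $f$ apply these maps coordinatewise. The estimator $\hat\psi^{\mathrm{flat}}$ is (4.1) with $\phi_i=a(f(X_i))$, where $f$ comes from the fold containing $i$. Only the weights are flattened. The residuals use the original predictions.

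## 5 Validity and Its Limits

We begin with the assumptions of [VWB19, Section 5]. In summary, they require:

1. the regression model for $T$ and $Y$ given $Z$;
2. a sufficient $\lambda$, and predictions that converge to $\eta$ in $L^2$;
3. moment bounds, overlap and nondegenerate noise;
4. a product of errors that is $o(n^{-1/2})$ with probability tending to one, and predicted propensities bounded away from $0$ and $1$;
5. covariance $o(1/n)$ between bounded continuous functions of two learned embeddings $\hat\lambda_i$ and $\hat\lambda_j$, which we read for $i\ne j$.

**Theorem 1.** *Let $m_n\le n^{1/3}$ be integers with $m_n/n^{1/4}\to\infty$. For every sequence of estimators $\hat\psi_n$, there are a distribution $P$ and a sufficient $\lambda$, neither depending on $n$, with the following property. For some sequence of random simple graphs, with embedding-based predictions of error $O(1/m_n)$, assumptions 1–5 hold and*
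$$\limsup_{n\to\infty}\ \Pr\Big(|\hat\psi_n-\psi|\ge\frac1{10\,m_n}\Big)\ge\frac12 .$$

Hence Theorem 5.1 of [VWB19] does not hold as stated, and a change of estimator cannot repair it. The next two results give the correct rates.

**Theorem 2.** *For $\varepsilon_g,\varepsilon_Q,\tau\in(0,1]$ and $2\le k\le\infty$,*
$$R_n(\mathcal M_k)\asymp n^{-1/2}+\varepsilon_g\varepsilon_Q+\min\Big\{\varepsilon_-,\ \tau\varepsilon_+,\ \varepsilon_+\sqrt{\tau k\varepsilon_-}\Big\}.\tag{5.1}$$
*The rate is attained by the outcome-only, inverse weighting, A-IPTW or flattened estimator, chosen and tuned using $(k,\tau,\varepsilon_g,\varepsilon_Q)$. The lower bound holds even if $Z_i$ is observed and $X_i$ is a known function of $Z_i$. The worst-case risk of A-IPTW over $\mathcal M_k$ has order $n^{-1/2}+\varepsilon_g\varepsilon_Q+\tau\varepsilon_+$.*

**Theorem 3.** *For $\varepsilon_g,\varepsilon_Q,\tau\in(0,1]$ and every known law $\pi$ on $\mathcal X$,*
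$$R_n(\mathcal M_\pi)\asymp\min\{n^{-1/2},\varepsilon_Q\}+\varepsilon_g\varepsilon_Q+\Lambda(\pi).\tag{5.2}$$
*If $\pi$ is at least $p_0$ times Lebesgue measure on an axis-parallel cube of side $2\ell\le1/2$, then*
$$\varepsilon_g\varepsilon_Q+\Lambda(\pi)\gtrsim p_0\ell^4\min\{\varepsilon_-,\tau\varepsilon_+\}.$$

The term $\varepsilon_-$ in (5.1) is attained by relying on the better predictor. This requires knowing which predictor that is.

**Theorem 4.** *For $\varepsilon\in(0,1]$ and $2\le k\le\infty$,*
$$R_n\big(\mathcal M_k(\varepsilon,0,1)\cup\mathcal M_k(0,\varepsilon,1)\big)\asymp R_n\big(\mathcal M_k(\varepsilon,\varepsilon,1)\big)\asymp n^{-1/2}+\min\{\varepsilon,\sqrt k\,\varepsilon^{3/2}\}.$$

Finally, let $\mathrm{IF}_i=F(\eta_i)+a(\eta_i)\cdot(B_i-b(\eta_i))-\psi$ and $\sigma^2=\mathbb E[\mathrm{IF}_i^2]$. These are the influence function and variance in [VWB19].

**Theorem 5.** *Consider any sequence of models in $\mathcal M_k(\varepsilon_g,\varepsilon_Q,1)$ with $k=o(\sqrt n)$, $\varepsilon_+=o((kn)^{-1/3})$, and $\sigma$ bounded away from zero. With $\delta_g=\delta_Q=k^{-2/3}n^{-1/6}$,*
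$$\sigma^{-1}\sqrt n\,(\hat\psi^{\mathrm{flat}}-\psi)\xrightarrow{d}\mathcal N(0,1).$$
*The sample variance of the summands in (4.1) is consistent for $\sigma^2$.*

Theorem 1 is proved in Section 6. The other proofs are in the appendix.

**Interpretation.** The proof in [VWB19] treats the case where $\lambda$ is the identity, and asserts that this loses no generality. In that case nothing is discarded. In our setting, their conclusion does hold under the added condition $\tau\varepsilon_+=o(n^{-1/2})$ (Step 7). Some such condition is necessary. When both errors have order $n^{-1/4}$, Theorem 2 allows root-$n$ risk only if $\tau=O(n^{-1/4})$. The embedding must then preserve *both* regressions about as accurately as they are predicted.

When $\tau=1$, the worst-case error of A-IPTW is governed by the larger prediction error. Each of the two simple estimators depends on only one of the errors. So A-IPTW has no worst-case rate advantage over either of them, even though the embedding identifies the effect exactly. Theorem 4 shows that no other method recovers double robustness, since the product of the errors is zero throughout the union on its left side.

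Theorem 3 shows how the geometry of the predictions matters. A continuous distribution with density bounded below on a cube has the same bias rate as the worst case. If instead the support of $\pi$ is $\delta$-separated, then $\mathbb E|A'-A|\le\mathbb E|A'-A|^2/\delta$, so $\Lambda(\pi)\le J(a)\lesssim\tau\varepsilon_+^2/\delta$. The exponent $3/2$ arises from communities whose predictions are about $\sqrt{\varepsilon/k}$ apart.

These bounds describe what predictive accuracy alone guarantees. Further assumptions about the network or the learning algorithm may give faster rates.

## 6 A Network Counterexample

We prove Theorem 1 by making the example of the introduction exact. Write $m=m_n$ and $h=2\pi/m$, and take $n$ large.

**Population.** Let $Z=(V,\xi)$, where $V$ is uniform on $[0,2\pi)$ and $\xi$ is an independent uniform sign. For $\beta\in[-1,1]$, let $Y$ be binary with
$$g(Z)=\frac12+\frac{\cos V}4,\qquad Q(0,Z)=\frac12,\qquad Q(1,Z)=\frac12+\frac{\beta\cos V+\xi\sin V}{32\,g(Z)}.$$
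All three lie in $[1/4,3/4]$, so assumptions 1 and 3 hold. The embedding $\lambda(Z)=V$ is sufficient, and $\eta$ is obtained by deleting the term $\xi\sin V$. Since $\mathbb E(2+\cos V)^{-1}=1/\sqrt3$,
$$\psi(\beta)=-\theta\beta,\qquad\theta=\tfrac18\big(2/\sqrt3-1\big),\qquad 2\pi\theta>\tfrac1{10}.$$

**Network.** Fix a sign $s$. Assign unit $i$ to the community $C_i\in\{1,\dots,m\}$ given by
$$C_i\equiv\operatorname{round}(V_i/h)+s\xi_i\pmod m.$$
Join each pair $i,j$ independently with probability $C_iC_j/m^2$.

**Predictions.** Given $C_i$, the degree of $i$ is binomial with $n-1$ trials and success probability $C_i(m+1)/(2m^2)$. Let $\hat C_i$ be the community whose expected degree is closest to the observed degree, and put $\hat\lambda_i=h\hat C_i$. By Hoeffding's inequality,
$$\Pr(\hat C_i\ne C_i\text{ for some }i)\le2n\exp\{-(n-1)/(8m^2)\}=o(1/n).$$
The $C_i$ are independent, so assumption 5 holds.

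Let $\hat\beta$ be the average of $64\,T_l(Y_l-\frac12)\cos\hat\lambda_l$ over the training folds, clipped to $[-1,1]$. Form $X_i$ by substituting $(\hat\lambda_i,\hat\beta)$ for $(V_i,\beta)$ in the formula for $\eta_i$.

We have $V\equiv h(C-s\xi+R)\pmod{2\pi}$, where $C,\xi,R$ are independent, $C$ is uniform, and $R$ is uniform on $[-\frac12,\frac12]$. Put $\omega=\cos h\cdot\mathbb E\cos(hR)$. Then
$$\begin{aligned}
\mathbb E[T\mid C]&=\tfrac12+\tfrac\omega4\cos(hC),\\
\mathbb E[T(Y-\tfrac12)\mid C]&=\tfrac{\omega}{32}\,(\beta-s\tan h)\cos(hC),\\
\mathbb E[(1-T)(Y-\tfrac12)\mid C]&=0 .
\end{aligned}\tag{6.1}$$
Since $\mathbb E\cos^2(hC)=\frac12$, the root mean squared error of $\hat\beta$ is $O(h+n^{-1/2})=O(h)$. Also $|\cos(hC)-\cos V|\le3h/2$. Both prediction errors are therefore $O(h)$, and their product is $o(n^{-1/2})$. If the errors are measured conditionally on the training data, Markov's inequality gives the same bounds in probability. All predictions lie in $[1/4,3/4]$. Thus assumptions 2 and 4 hold.

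**Indistinguishability.** By (6.1), the parameters $(\beta,+1)$ and $(\beta-2\tan h,-1)$ give the same law to $(C,T,Y)$. They therefore give the same law to the graph, labels and predictions. Their effects differ by $2\theta\tan h>2/(10m)$.

Let $p_n^s(\beta)$ be the probability under $(\beta,s)$ that $|\hat\psi_n-\psi(\beta)|\ge1/(10m)$. Then
$$p_n^+(\beta)+p_n^-(\beta-2\tan h)\ge1\qquad\text{for }\beta\in[-1+2\tan h,\,1].$$
Integrating gives $\int_{-1}^1(p_n^++p_n^-)\,d\beta\ge2-2\tan h$. By the reverse Fatou lemma,
$$\int_{-1}^1\limsup_n\,(p_n^++p_n^-)\,d\beta\ge2.$$
So the integrand is at least one at some fixed $\beta$. For that $\beta$ and one of the two signs, $\limsup_np_n^s(\beta)\ge\frac12$. ∎

## Appendix A. Proofs of Theorems 2–5

Steps 1–3 give the upper bounds, and Steps 4–9 give the lower bounds. We write $\mathbb E_n$ for the average over $i\le n$.

### Step 1: The error decomposition

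Put $U_i=B_i-b(\eta_i^*)$ and $D_i=b(\eta_i^*)-b(\eta_i)$. Then
$$\mathbb E[U_i\mid Z_i]=0,\qquad\mathbb E[D_i\mid\eta_i]=0,\qquad|D_i|\le3\tau.$$
The estimator (4.1) satisfies
$$\hat\psi-\psi=\mathbb E_n[F(\eta_i)-\psi]+\mathbb E_n r_i+\mathbb E_n[\phi_i\cdot U_i]+\mathbb E_n[\phi_i\cdot D_i],\tag{A.1}$$
where $r_i=F(X_i)-F(\eta_i)+\phi_i\cdot(b(\eta_i)-b(X_i))$.

Drop the index, and write $\Delta=\eta-X$ and $u=\phi-a(X)$. We have
$$b(\eta)-b(X)=\Delta_g\,v(X)+\big(0,\ (1-\eta_g)\Delta_0,\ \eta_g\Delta_1\big).$$
Using $v\cdot a=0$, this gives
$$r=\Delta_g\Big(\frac{\Delta_1}{X_g}+\frac{\Delta_0}{1-X_g}\Big)+\Delta_g\,v(X)\cdot u+(1-\eta_g)u_0\Delta_0+\eta_gu_1\Delta_1 .$$
By Cauchy–Schwarz, with norms taken at a uniformly random index,
$$\mathbb E|\mathbb E_nr_i|\lesssim\varepsilon_g\varepsilon_Q+\varepsilon_g\|v(X)\cdot u\|+\varepsilon_Q\|u_Q\|.\tag{A.2}$$

Next, condition on all the $Z_i$, on $G$, and on the labels outside $I_j$. The predictions in $I_j$ are then fixed, and the $U_i$ in $I_j$ are independent, bounded and centered. Suppose each vector $w_i$ depends only on the hidden attributes and the predictions in its own fold. Taking second moments within each fold and summing over folds gives
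$$\mathbb E\big|\mathbb E_n[w_i\cdot U_i]\big|\lesssim\|w\|\,n^{-1/2}.\tag{A.3}$$

### Step 2: Fixed weight functions

Let $\phi_i=\phi(X_i)$ with $\phi\in L^2(\pi;\mathbb R^3)$. We claim that, over $\mathcal M_\pi$,
$$\mathbb E|\hat\psi-\psi|\lesssim(1+\|\phi\|_\pi)\,n^{-1/2}+\varepsilon_g\varepsilon_Q+J(\phi).\tag{A.4}$$

The first term of (A.1) is a bounded, centered i.i.d. average. The next two are covered by (A.2) and (A.3).

For the last term, let $\bar\phi(\eta)=\mathbb E[\phi(X)\mid\eta]$. The variables $\bar\phi(\eta_i)\cdot D_i$ are i.i.d. and centered, so their average contributes $O(\|\phi\|_\pi n^{-1/2})$. The remainder contributes at most
$$3\tau\,\mathbb E|\phi(X)-\bar\phi(\eta)|\le3\tau\,\mathbb E|\phi(X)-\phi(X')|,$$
where $X'$ is a conditionally independent copy of $X$ given $\eta$. The pair $(X,X')$ has marginals $\pi$ and distances at most $2\varepsilon_g$ and $2\varepsilon_Q$. Replacing $X'$ by $X$ with probability $3/4$ makes it admissible. The remainder is thus at most $12\tau\operatorname{Osc}(\phi)$, which proves (A.4).

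The function $a$ is bounded and Lipschitz, and $a_Q$ depends only on $x_g$. Hence, for every $\pi$,
$$J(0)\lesssim\varepsilon_Q,\qquad J\big((0,a_Q)\big)\lesssim\varepsilon_g,\qquad J(a)\lesssim\tau\varepsilon_+ .\tag{A.5}$$
These three choices do not depend on $\pi$. They give the upper bounds for the first two entries of the minimum in (5.1).

For (5.2), choose $\phi$ with $J(\phi)\le\Lambda(\pi)+\varepsilon_g\varepsilon_Q$. By (A.5), $N(\phi-a)\lesssim\varepsilon_-$. This bounds both $\|v\cdot(\phi-a)\|_\pi$ and $\|(\phi-a)_Q\|_\pi$ by constants, so $\|\phi\|_\pi\lesssim1$. Now apply (A.4). If $\varepsilon_Q<n^{-1/2}$, use instead the constant estimator $\int F\,d\pi$, whose error is at most $\sqrt2\,\varepsilon_Q$. This proves the upper bound in (5.2).

### Step 3: Flattened weights

Each map (4.3) is 1-Lipschitz and fixes $\frac12$. So $f$ maps $[\kappa/2,1-\kappa/2]\times[0,1]^2$ into itself, and $a$ is bounded and Lipschitz on this set. Each center removes at most $\delta_\alpha$ from the integral, so $|f_\alpha(y)-y|\le k\delta_\alpha$. Put $\gamma=\min\{1,k\max(\delta_g,\delta_Q)\}$.

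For $u=a(f(X))-a(X)$, we have $|u_Q|\lesssim k\delta_g$. Since $v\cdot a=0$,
$$|v(X)\cdot u|=\big|\{v(X)-v(f(X))\}\cdot a(f(X))\big|\lesssim k\delta_Q.$$
So the right side of (A.2) is $O(\varepsilon_g\varepsilon_Q+k\delta_Q\varepsilon_g+k\delta_g\varepsilon_Q)$.

Also $|\phi_i-a(\eta_i)|\lesssim\gamma+|\Delta_i|$. By (A.3), replacing $\phi_i$ with $a(\eta_i)$ in the third term of (A.1) costs $O((\gamma+\varepsilon_+)n^{-1/2})$.

In the fourth term we make the same replacement in two stages. First, (4.3) gives
$$|f_\alpha(X_{i\alpha})-f_\alpha(\eta_{i\alpha})|\le\delta_\alpha^{-1}|\Delta_{i\alpha}|\big\{\operatorname{dist}(X_{i\alpha},\mathcal C)+|\Delta_{i\alpha}|\big\}.$$
The $\eta_{i\alpha}$ take at most $k$ values. The optimality of $\mathcal C$ therefore implies
$$\sum_{i\in I_j}\operatorname{dist}(X_{i\alpha},\mathcal C)^2\le\sum_{i\in I_j}\Delta_{i\alpha}^2.$$
By Cauchy–Schwarz,
$$\sum_{i\in I_j}|f_\alpha(X_{i\alpha})-f_\alpha(\eta_{i\alpha})|\le2\delta_\alpha^{-1}\sum_{i\in I_j}\Delta_{i\alpha}^2 .$$
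So replacing $a(f(X_i))$ with $a(f(\eta_i))$ costs $O(\tau\varepsilon_g^2/\delta_g+\tau\varepsilon_Q^2/\delta_Q)$.

Second, we replace $a(f(\eta_i))$ with $a(\eta_i)$. Because $f$ depends on the data, we need a uniform bound. Let $\mathcal F$ be the class of coordinatewise 1-Lipschitz maps on $[0,1]^3$ that fix $\frac12$ in each coordinate and lie within $\gamma$ of the identity. Its covering numbers in supremum norm satisfy $\log\mathsf N(t)\lesssim1/t$ [VW96, Theorem 2.7.1].

Conditionally on the $\eta_i$, consider the process
$$f\longmapsto n^{-1/2}\sum_{i\in I_j}\{a(f(\eta_i))-a(\eta_i)\}\cdot D_i .$$
It vanishes at the identity. By Hoeffding's inequality, its increments are sub-Gaussian with scale $O(\|f-f'\|_\infty)$. Dudley's inequality [VW96, Corollary 2.2.8] bounds its expected absolute supremum over $\mathcal F$ by a constant times $\int_0^{2\gamma}\sqrt{\log\mathsf N(t)}\,dt\lesssim\sqrt\gamma$. So this stage costs $O(\sqrt{\gamma/n})$.

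Collecting the terms,
$$\mathbb E\big|\hat\psi^{\mathrm{flat}}-\psi-\mathbb E_n\mathrm{IF}_i\big|\lesssim\frac{\sqrt\gamma+\varepsilon_+}{\sqrt n}+\varepsilon_g\varepsilon_Q+k\delta_g\varepsilon_Q+\frac{\tau\varepsilon_g^2}{\delta_g}+k\delta_Q\varepsilon_g+\frac{\tau\varepsilon_Q^2}{\delta_Q}.\tag{A.6}$$
Take $\delta_g=\varepsilon_g\sqrt{\tau/(k\varepsilon_Q)}$ and $\delta_Q=\varepsilon_Q\sqrt{\tau/(k\varepsilon_g)}$. The last four terms then sum to at most $4\varepsilon_+\sqrt{\tau k\varepsilon_-}$. This completes the upper bound in (5.1).

With the conditions and tuning of Theorem 5, we have $\gamma\to0$, and every term on the right of (A.6) is $o(n^{-1/2})$. The $\mathrm{IF}_i$ are bounded, centered and i.i.d., so Lindeberg's theorem gives the limit law. The summands in (4.1) are bounded and lie within $O(\gamma+|\Delta_i|)$ of $\mathrm{IF}_i+\psi$. Their sample variance is therefore consistent. This proves Theorem 5.

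### Step 4: Duality

At a point $x$, decompose a vector $s\in\mathbb R^3$ as
$$s=s_g\,v(x)+(0,s^\perp),\qquad s^\perp=(s_0+x_0s_g,\ s_1-x_1s_g).$$
Note that $|s^\perp|\le2|s|$. For a function $H$, we decompose $H(x)$ at $x$.

**Lemma A.1.** *There is a random triple $(A,A',S)$ with $A,A'\sim\pi$, $|S|\le\tau$ and $\mathbb E[S\mid A]=0$, such that*
$$\|A'_g-A_g\|\le\varepsilon_g/2,\qquad\|A'_Q-A_Q\|\le\varepsilon_Q/2,$$
*and the function $H(x)=\mathbb E[S\mid A'=x]$ satisfies*
$$\|H_g\|_\pi\le\varepsilon_g/2,\qquad\|H^\perp\|_\pi\le\varepsilon_Q/2,\qquad\langle H,a\rangle_\pi\ge\Lambda(\pi)/8 .$$

*Proof.* If $\Lambda(\pi)=0$, take $A'=A$ and $S=0$. Otherwise define
$$p(u)=\inf_\phi\{N(u-\phi)+\tau\operatorname{Osc}(\phi)\}.$$
This is a seminorm on $L^2(\pi;\mathbb R^3)$. It satisfies $p\le N$, $p\le\tau\operatorname{Osc}$ and $p(a)=\Lambda(\pi)$, and it is continuous because $N$ is. The Hahn–Banach and Riesz theorems give $H^\circ$ with $\langle H^\circ,a\rangle_\pi=\Lambda(\pi)$ and $|\langle H^\circ,u\rangle_\pi|\le p(u)$ for all $u$.

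We have
$$\langle H^\circ,u\rangle_\pi=\langle H^\circ_g,v\cdot u\rangle_\pi+\langle(H^\circ)^\perp,u_Q\rangle_\pi,$$
and $v\cdot u$ and $u_Q$ can be chosen freely. So $p\le N$ implies $\|H^\circ_g\|_\pi\le\varepsilon_g$ and $\|(H^\circ)^\perp\|_\pi\le\varepsilon_Q$.

Let $\mathcal H$ be the set of functions
$$x\mapsto\mathbb E[S\mid A'=x]-\mathbb E[S\mid A=x]$$
over all triples with $(A,A')$ admissible and $|S|\le\tau$. Mixing triples shows that $\mathcal H$ is convex. Its support function is
$$\phi\mapsto\sup\mathbb E\big[S\cdot(\phi(A')-\phi(A))\big]=\tau\operatorname{Osc}(\phi).$$
Since $p\le\tau\operatorname{Osc}$, the separation theorem places $H^\circ$ in the closure of $\mathcal H$. We may therefore choose $\tilde H\in\mathcal H$ with
$$\|\tilde H_g\|_\pi\le2\varepsilon_g,\qquad\|\tilde H^\perp\|_\pi\le2\varepsilon_Q,\qquad\langle\tilde H,a\rangle_\pi\ge\Lambda(\pi)/2.$$

Let $(\tilde A,\tilde A',\tilde S)$ generate $\tilde H$. Using an independent coin, let $(A,A',S)$ equal this triple with probability $\frac14$. Otherwise let it equal $(\tilde A,\tilde A,-\frac13\mathbb E[\tilde S\mid\tilde A])$. The distances are halved, $\mathbb E[S\mid A]=0$, and $H=\tilde H/4$. ∎

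### Step 5: Pairs of models

We specify each model below by the law of $Z$ and the functions $\lambda,\eta^*,X$ of $Z$. Outcomes are binary, so $\mathbb E[B\mid X]$ determines the law of $(T,Y)$ given $X$. The network carries $X_i$ as a node attribute. Its edges may be generated from $(X_i)_{i\le n}$ by any fixed rule.

We use Le Cam's two-point bound. If two models have effects $d$ apart, and their data laws are at total variation distance $t$, then the minimax risk is at least $d(1-t)/2$. Put $c=\kappa^2/4$.

**The term $\Lambda(\pi)$.** Take $Z=(A,A',S)$ from Lemma A.1, with $\lambda(Z)=A'$ and $X=A$. Decompose $S$ at $A'$, and define
$$\text{Model 1: }\ \eta^*=A'-c\,(S_g,0,0),\qquad\text{Model 2: }\ \eta^*=A'+c\Big(0,\frac{S_0^\perp}{1-A'_g},\frac{S_1^\perp}{A'_g}\Big).$$
The embedding determines the outcome regressions in Model 1 and the propensity score in Model 2. It is thus sufficient in both.

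Each coordinate of $\eta^*$ is within $\kappa\tau/2$ of that of $A'$. Hence $\eta^*\in[\kappa/2,1-\kappa/2]^3$ and $|\eta^*-\eta|_\infty\le\tau$. The reduced parameter $\eta$ is obtained by replacing $S$ with $H(A')$. The lemma and the triangle inequality bound the prediction errors by $\varepsilon_g$ and $\varepsilon_Q$. So both models lie in $\mathcal M_\pi$.

The two values of $b(\eta^*)$ are $b(A')-cS_gv(A')$ and $b(A')+c(0,S^\perp)$. They differ by $cS$, which has mean zero given $X=A$. The data therefore have exactly the same law in the two models. The effects differ by
$$c\,\langle H^\perp,a_Q\rangle_\pi=c\,\langle H,a\rangle_\pi\ge c\,\Lambda(\pi)/8 .$$

**The product term.** Let $\lambda(Z)=Z=(X,\xi)$, where $X\sim\pi$ and $\xi$ is an independent uniform sign. Compare $\eta^*=X$ with
$$\eta^*=X+c\xi\Big(\varepsilon_g,\ 0,\ \frac{\varepsilon_Q}{X_g+c\xi\varepsilon_g}\Big).$$
Both models lie in $\mathcal M_\pi$, and both have $\mathbb E[B\mid X]=b(X)$. Their effects differ by
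$$c^2\varepsilon_g\varepsilon_Q\,\mathbb E\big[(X_g^2-c^2\varepsilon_g^2)^{-1}\big]\ge c^2\varepsilon_g\varepsilon_Q.$$
When $\pi$ is a point mass, both models also lie in $\mathcal M_2$.

**The sampling term.** For $\mathcal M_\pi$, take $\lambda(Z)=Z=X$. Compare $\eta^*=X$ with $\eta^*=X+(0,0,c\min\{n^{-1/2},\varepsilon_Q\})$.

For $\mathcal M_2$, take $\lambda(Z)=Z\in\{0,1\}$ and $X=\eta^*=(\frac12,\frac12,\frac14+\frac Z2)$. Compare $P(Z=1)=\frac12$ with $P(Z=1)=\frac12+cn^{-1/2}$. In this pair all predictions are exact.

In each comparison, the Kullback–Leibler divergence between the data laws is at most $2c^2/\kappa$. Pinsker's inequality gives $t\le\frac12$. This supplies the sampling terms in both theorems and completes the proof of (5.2).

### Step 6: Evaluating $\Lambda$

Let $e$ be the unit vector in the $x_g$ direction if $\varepsilon_g\ge\varepsilon_Q$, and in the $x_1$ direction otherwise.

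**Lemma A.2.** *Let $\pi$ be uniform on the points $x^j=x+j\delta e\in\mathcal X$, $0\le j\le m$, where $m\ge1$. Then*
$$\Lambda(\pi)\gtrsim\min\{\varepsilon_-m\delta,\ \tau\delta,\ \tau\varepsilon_+^2/\delta\}.$$

*Proof.* Put $q=\min\{1,\varepsilon_+^2/\delta^2\}$ and $L=m\delta\le1$. Starting from $A\sim\pi$, move to each adjacent point with probability $q/2$, and otherwise stay. This gives an admissible pair, for which
$$\mathbb E|\phi(A')-\phi(A)|=\frac{qW}{m+1},\qquad W=\sum_{j<m}|\phi(x^{j+1})-\phi(x^j)|.$$
If $W\ge L/100$, then $J(\phi)\ge\tau q\delta/200$, as required.

Otherwise $\phi$ is everywhere within $L/100$ of the constant vector $w=\phi(x^0)$. The coordinate that varies along the path has standard deviation at least $L/4$. There are two cases.

- Suppose that coordinate is $x_g$. Then $a_1=1/x_g$ also has standard deviation at least $L/4$. Hence $\|\phi_1-a_1\|_\pi\ge L/5$ and $N(\phi-a)\ge\varepsilon_-L/5$.
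- Suppose it is $x_1$. If $|w_1|\le\frac12$, then $a_1\ge1$ gives $\|\phi_1-a_1\|_\pi\ge\frac14$. If $|w_1|>\frac12$, then $v\cdot w$ has standard deviation at least $L/8$. Since $|v|\le2$, we get $\|v\cdot(\phi-a)\|_\pi=\|v\cdot\phi\|_\pi\ge L/10$. Either way, $N(\phi-a)\ge\varepsilon_-L/10$. ∎

Let $\rho$ denote the minimum in (5.1). If $\tau\le\varepsilon_-$, then $\rho\le\varepsilon_g\varepsilon_Q$, and the product term suffices. Otherwise, for $\ell\le\frac14$, choose
$$m=\min\{k-1,\lceil\tau/\varepsilon_-\rceil\},\qquad\delta=\ell\min\Big\{\frac1m,\ \varepsilon_+\sqrt{\frac{\tau}{m\varepsilon_-}}\Big\}.$$
The path has length at most $\ell$. Since $m\le2\tau/\varepsilon_-$ and $\delta^2\le\tau\varepsilon_+^2/(m\varepsilon_-)$, each of the three quantities in the lemma is at least $\varepsilon_-m\delta/2$. Since $m\ge\min\{k/2,\tau/\varepsilon_-\}$,
$$\varepsilon_-m\delta=\ell\min\{\varepsilon_-,\ \varepsilon_+\sqrt{\tau m\varepsilon_-}\}\ge\ell\rho/2 .$$
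Thus $\Lambda(\pi)\gtrsim\ell\rho$.

Take $\ell=\frac14$ and $x=(\frac12,\frac12,\frac12)$. The embedding $A'$ of Step 5 then takes $m+1\le k$ values. This proves the lower bound in (5.1).

For the last claim of Theorem 3, use $k=\infty$. Let the starting point $x$ be uniform on the lower corner subcube of side $\ell$, and let $\pi_x$ be the corresponding path measure. The average of the $\pi_x$ is supported in the full cube and has density at most $\ell^{-3}$. So $\pi\ge p_0\ell^3\,\mathbb E_x\pi_x$.

By Jensen's inequality, the seminorm $N$ for $\pi$ is at least $p_0\ell^3$ times the average of those for $\pi_x$. Next, mix the pairs from the proof of Lemma A.2 with total weight $p_0\ell^3$, and set $A'=A$ on the remaining mass of $\pi$. The resulting pair is admissible for $\pi$. Averaging the bound from that proof gives $J(\phi)\gtrsim p_0\ell^4\rho$ for every $\phi$. This completes Theorem 3.

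### Step 7: The A-IPTW estimator

With $\phi_i=a(X_i)$, (A.1)–(A.3) and the Lipschitz property of $a$ give
$$\mathbb E|\hat\psi-\psi-\mathbb E_n\mathrm{IF}_i|\lesssim\varepsilon_g\varepsilon_Q+\tau\varepsilon_++\varepsilon_+n^{-1/2}.$$

The terms $n^{-1/2}$ and $\varepsilon_g\varepsilon_Q$ are unavoidable by (5.1). For the remaining term, let $Z=\xi$ be a uniform sign, let $\lambda$ be constant, and put $o=(\frac12,\frac12,\frac12)$.

- If $\eta^*=o+(0,0,\tau\xi/4)$ and $X=o+(\varepsilon_g\xi/4,0,0)$, the bias is $\frac\tau8\,\mathbb E[\xi/X_g]\le-\tau\varepsilon_g/8$.
- If $\eta^*=o+(\tau\xi/4,0,0)$ and $X=o+(0,0,\varepsilon_Q\xi/4)$, the bias is $-\tau\varepsilon_Q/8$.

In both models $\lambda$ is sufficient and $\eta=o$, so both lie in $\mathcal M_k$. This proves the claim about A-IPTW.

### Step 8: Observed attributes

In the sampling pair for $\mathcal M_2$, the prediction already reveals $Z$. Consider either of the other two pairs used for (5.1), constructed with $\varepsilon_g,\varepsilon_Q,\tau$ halved. Halving changes the rate only by a constant. After replacing $S$ by $\mathbb E[S\mid A,A']$, the attribute $Z$ takes finitely many values.

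Introduce a new attribute $\tilde Z=(X,\zeta)$, where $\zeta$ is independent of $X$ and uniform on $\{1,\dots,M\}$. We turn each model of the pair into a random model for $\tilde Z$. Independently for each cell $(x,l)$, draw $z(x,l)$ from the law of $Z$ given $X=x$. Give the units in that cell the embedding value and label distribution of $z(x,l)$.

Sufficiency, overlap and the bound on the number of embedding values are preserved exactly. As $M\to\infty$, the law of $z(\tilde Z)$ converges in probability to that of $Z$. The reduced parameters, prediction errors and effect depend continuously on this law. So, with probability tending to one, the random model lies in $\mathcal M_k$ and its effect is within $o(1)$ of the original effect.

The $n$ units occupy distinct cells with probability at least $1-n^2/M$. On that event, after averaging over the draws, their labels are independent given $(\tilde Z_i)_{i\le n}$ and follow the original law of $(T,Y)$ given $X$. This law is the same for both models of the pair. The two mixtures are therefore within $n^2/M$ in total variation, even when every $\tilde Z_i$ is observed.

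Clip the estimator to $[-1,1]$, apply the two-point bound to the mixtures, and let $M\to\infty$. This completes Theorem 2.

### Step 9: One exact predictor

The upper bounds in Theorem 4 follow from Theorem 2. The sampling pair for $\mathcal M_2$ has exact predictions, so it gives the term $n^{-1/2}$ for the union.

For the remaining term, let $\varepsilon'=c_1\varepsilon$, where $c_1\in(0,1)$ is a small constant. Use the path of Step 6 with $\varepsilon_g=\varepsilon_Q=\varepsilon'$ and $\tau=1$. It runs in the $x_g$ direction with $x_Q=(\frac12,\frac12)$, and
$$\Lambda(\pi)\gtrsim\min\{\varepsilon',\sqrt k\,\varepsilon'^{3/2}\}\ge\varepsilon'^{3/2}.$$

Take $(A,A',S)$ from Lemma A.1. Since $v$ is constant on the path, $\mathbb E[S^\perp\mid A]=0$. Put $\bar g=\mathbb E[A_g\mid A']$, and use the prediction $X=(\bar g,\frac12,\frac12)$. Both $\|\bar g-A_g\|$ and $\|\bar g-A'_g\|$ are at most $\varepsilon'/2$.

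In the first model, $Z=(A,A',S)$, $\lambda(Z)=A$, and
$$\eta^*=A+c\Big(0,\frac{S_0^\perp}{1-A_g},\frac{S_1^\perp}{A_g}\Big).$$
Here $\eta=A$, so the outcome predictions are exact and $\psi=0$. This model lies in $\mathcal M_k(\varepsilon,0,1)$.

In the second model, $\lambda(Z)=Z=A'$, and
$$\eta^*=X+c\Big(0,\frac{H_0^\perp(A')}{1-\bar g},\frac{H_1^\perp(A')}{\bar g}\Big).$$
Here the propensity prediction is exact, and the model lies in $\mathcal M_k(0,\varepsilon,1)$.

In both models $\mathbb E[B\mid A']=b(X)+c\,(0,H^\perp(A'))$, so the data have the same law. By Cauchy–Schwarz, the effect in the second model is
$$c\,\mathbb E\big[a_Q(X)\cdot H^\perp(A')\big]=c\,\langle H,a\rangle_\pi+O(\varepsilon'^2).$$
For $c_1$ small enough, this is at least $c\,\Lambda(\pi)/16\gtrsim\min\{\varepsilon,\sqrt k\,\varepsilon^{3/2}\}$. The two-point bound proves Theorem 4. ∎
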